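# The Exact Failure Exponent in the Smoothed Analysis of Tensor Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analyses of tensor methods rest on one estimate: a tensor power of a randomly perturbed vector is unlikely to be nearly orthogonal to a large subspace. We determine how far the exponent in this estimate can be improved. The setting is a Gaussian perturbation of size $\rho$ in $\mathbb R^n$, a fixed order $\ell$, and a subspace having a fixed fraction $\delta$ of the dimension of the symmetric tensors. Let
$$\gamma=\min\big\{1-(1-\delta)^{1/\ell},\ \delta^{1/\ell}/\ell\big\}.$$
For every $\eta>0$ and all large $n$, we construct a subspace on which the projection is at most $\varepsilon\rho^\ell$ with probability at least $3^{-n}\varepsilon^{(\gamma+\eta)n}$. We then prove that no subspace gives probability above $C^n\varepsilon^{(\gamma-\eta)n}$, where $C$ depends only on $\ell,\delta,\eta$. The main step replaces the common sublevel set of many forms by an ellipsoid. A recent tail inequality of Chi, Sun and Wang then gives the value of $\gamma$.

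For independently perturbed factors the exponent is $\delta$. The same exponents govern the least singular value of smoothed Khatri–Rao products, in the worst case over $\rho$ and over unnormalized base vectors, and up to polynomial factors in the threshold.

## 1 Introduction

### 1.1 Background

Suppose we are given the tensor $\sum_{i=1}^R a_i^{\otimes(2\ell+1)}$ with a little noise, and we want the vectors $a_i\in\mathbb R^n$. The usual algorithm flattens the tensor to order three and diagonalizes a pair of slices. How much noise it tolerates depends on the least singular value of the *Khatri–Rao power* $A^{\odot\ell}$, the matrix with columns $a_i^{\otimes\ell}$. This can be zero. Bhaskara, Charikar, Moitra and Vijayaraghavan [BCMV14] showed that a small random perturbation removes the obstacle, even for $R$ of order $n^\ell$. From this they derived learning algorithms for overcomplete mixture models.

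**Definition 1.1.** A *$\rho$-perturbation* of $x\in\mathbb R^n$ is the vector $\tilde x=x+\rho g/\sqrt n$, where $g\sim N(0,I_n)$.

The distance from one column to the span of the others is the length of its projection onto a subspace that is independent of it. The analysis therefore comes down to statements of the following kind, where $\Pi_V$ is the orthogonal projection onto $V$.

**Theorem 1.2** ([BCMV14, Theorem 3.6]). *Fix $\ell$ and $\delta\in(0,1)$, and let $V\subseteq(\mathbb R^n)^{\otimes\ell}$ have dimension $\delta n^\ell$. Independent $\rho$-perturbations of any $\ell$ vectors satisfy $\|\Pi_V(\tilde x_1\otimes\dots\otimes\tilde x_\ell)\|\ge\rho^\ell n^{-3^\ell}$, except with probability $\exp(-\delta n^{1/(2\ell)^\ell})$.*

Remark 3.11 of that paper turns to powers $\tilde x^{\otimes\ell}$ and conjectures failure probability $\exp(-\Omega(n))$. Anari et al. [ADM+18] obtained such a bound for independent factors. Bhaskara, Chen, Perreault and Vijayaraghavan [BCPV19] obtained it for powers and subspaces of symmetric tensors. Both results bound the probability that the projection falls below $\varepsilon\rho^\ell$ by $(n^{O(1)}\varepsilon)^{cn}$. We call $c$ the *failure exponent*. It determines how many moments of the inverse singular value are under control.

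*What is the best possible failure exponent, and which subspaces force it?*

There is a natural guess. Let $V$ consist of all forms that vanish on a linear space of codimension $an$, so that $\delta\approx1-(1-a)^\ell$. The projection is small whenever $\tilde x$ lands close to that linear space, so the exponent is at most $1-(1-\delta)^{1/\ell}$. We will see that this guess is right for small $\delta$ and wrong for large $\delta$.

### 1.2 Our Results

Let $\mathrm{Sym}^\ell\subseteq(\mathbb R^n)^{\otimes\ell}$ be the space of symmetric tensors. Its dimension is $N=\binom{n+\ell-1}{\ell}$. We study the following experiment:

- An adversary chooses a vector $x$ and a subspace $V\subseteq\mathrm{Sym}^\ell$ of dimension at least $\delta N$.
- The vector is $\rho$-perturbed.
- The adversary wins if $\|\Pi_V\tilde x^{\otimes\ell}\|\le\varepsilon\rho^\ell$.

The scale $\rho^\ell$ is the largest possible, since for $x=0$ it is the typical length of $\tilde x^{\otimes\ell}$ itself. Define
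$$\gamma=\gamma_\ell(\delta)=\min\Big\{1-(1-\delta)^{1/\ell},\ \frac{\delta^{1/\ell}}{\ell}\Big\}.$$
In Theorems 1.3–1.5, the numbers $\ell\ge2$, $\delta\in(0,1)$ and $\eta\in(0,1)$ are fixed. The constants $C$ and $n_0$ depend only on them, and $n\ge n_0$. Our main result is the following.

**Theorem 1.3.** *Let $x\in\mathbb R^n$.*

*(a) There is a subspace $V\subseteq\mathrm{Sym}^\ell$ of dimension at least $\delta N$ such that, for all $\rho>0$ and $\varepsilon\in(0,1]$,*
$$\Pr\big[\|\Pi_V\tilde x^{\otimes\ell}\|\le\varepsilon\rho^\ell\big]\ge3^{-n}\varepsilon^{(\gamma+\eta)n}.$$

*(b) For every subspace $V\subseteq\mathrm{Sym}^\ell$ of dimension at least $\delta N$, and all $\rho>0$ and $\varepsilon\in(0,1]$,*
$$\Pr\big[\|\Pi_V\tilde x^{\otimes\ell}\|\le\varepsilon\rho^\ell\big]\le C^n\varepsilon^{(\gamma-\eta)n}.$$

The worst subspace changes as $\delta$ grows. For $\ell=2$, the natural guess is correct up to $\delta=16/25$. Beyond that, a second construction does better for the adversary, although its zero set has larger codimension.

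No power of $n$ multiplies $\varepsilon$ in part (b). Taking $\varepsilon$ to be a small constant shows that the projection is $\Omega(\rho^\ell)$, except with probability $e^{-n}$.

In the setting of Theorem 1.2 the exponent is larger, and the proof is much simpler.

**Theorem 1.4.** *Let $x_1,\dots,x_\ell\in\mathbb R^n$ be perturbed independently. For $V\subseteq(\mathbb R^n)^{\otimes\ell}$, let $p_V=\Pr[\|\Pi_V(\tilde x_1\otimes\dots\otimes\tilde x_\ell)\|\le\varepsilon\rho^\ell]$.*

*(a) Some $V$ of dimension at least $\delta n^\ell$ has $p_V\ge3^{-\ell n}\varepsilon^{(\delta+\eta)n}$ for all $\rho>0$ and $\varepsilon\in(0,1]$.*

*(b) Every $V$ of dimension at least $\delta n^\ell$ has $p_V\le C^n\varepsilon^{(\delta-\eta)n}$ for all $\rho>0$ and $\varepsilon\in(0,1]$.*

The table compares these bounds with the earlier ones, specialized to Gaussian perturbations.

| Setting | Source | Failure exponent | Nontrivial for |
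|---|---|---|---|
| Independent factors | [ADM+18, Lemma 6] | $(1-(1-\delta)^{1/\ell})/\ell$ | $\varepsilon\lesssim n^{-\ell}$ |
| Independent factors | Theorem 1.4 | $\delta$ (optimal) | $\varepsilon\lesssim1$ |
| Powers | [BCPV19, Theorem 4.2] | $\Omega_\ell(\delta)$ | $\varepsilon\lesssim n^{-\ell}$ |
| Powers | Theorem 1.3 | $\gamma_\ell(\delta)$ (optimal) | $\varepsilon\lesssim1$ |

#### Khatri–Rao Products (Section 5)

In applications, $V$ is the orthogonal complement of the other perturbed columns. One might hope that such subspaces are better than arbitrary ones. In the worst case they are not.

**Theorem 1.5.** *Let $R=\lfloor(1-\delta)N\rfloor+1$. For an $n\times R$ matrix $A$, let $\tilde A$ be obtained by $\rho$-perturbing its columns independently. Let $\varepsilon\in(0,1]$.*

*(a) There is a matrix $A$ with columns of norm at most one, one of them zero, such that for every $0<\rho\le\varepsilon$,*
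$$\Pr\big[\sigma_R(\tilde A^{\odot\ell})\le CR\,\varepsilon\rho^\ell\big]\ge C^{-n}\varepsilon^{(\gamma+\eta)n}.$$

*(b) For every $A$ and every $\rho>0$,*
$$\Pr\big[\sigma_R(\tilde A^{\odot\ell})\le\varepsilon\rho^\ell/\sqrt R\big]\le C^n\varepsilon^{(\gamma-\eta)n}.$$

*Both statements also hold for the columnwise tensor product $\tilde A_1\odot\dots\odot\tilde A_\ell$ of independently perturbed matrices, with $n^\ell$ in place of $N$ and $\delta$ in place of $\gamma$.*

**Remark 1.6.** Base vectors of arbitrary length are allowed in the model of [BCMV14, Section 1.2] and in the theorems of [ADM+18] and [BCPV19]. Theorem 1.4 of [BCMV14] assumes unit columns. Part (b) applies under that assumption, but we do not claim that its exponent remains optimal there.

Vershynin [Ver20] proved concentration at the natural scale for products of independent centered vectors. The link between weighted coordinates and sublevel sets is familiar from the theory of log canonical thresholds. Howald [How01] computed these thresholds for monomial ideals, and semicontinuity [DK01] compares a general ideal with a monomial one, as in [dFEM04]. That theory suggested our examples. It concerns the limit $\varepsilon\to0$ with $n$ fixed, whereas smoothed analysis needs $\varepsilon\ge1/\mathrm{poly}(n)$.

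### 1.3 Our Approach

The examples come from weights. Suppose that the $i$th coordinate of the perturbation is $\varepsilon^{w_i}$ times its usual size, for every $i$. This has probability roughly $\varepsilon^{\sum w_i}$, and it shrinks every monomial of weight at least one by a factor $\varepsilon$. So the adversary wants many monomials to have a small fractional vertex cover. This is the extremal problem behind the fractional Erdős matching conjecture [AFH+12, LMS17].

The real work is to show that subspaces with no monomial structure are no worse. Let $\Omega$ be the set of points where the forms in $V$ are small. If $\Omega$ contained a centered ellipsoid of comparable volume, the axes of that ellipsoid would supply the weights. But $\Omega$ may be a thin neighborhood of a curved variety.

Here is how we handle curvature when $\ell=2$. Suppose $u$ and $u'$ are vector fields along which the forms vary slowly, with derivatives $\partial$ and $\partial'$. Then
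$$\partial'\partial(x\otimes x)=u\otimes u'+u'\otimes u+x\otimes\partial'u+\partial'u\otimes x .$$
We have no control over the last two terms. However, both contain a factor $x$. At a single point we can remove them by giving up only $n$ dimensions of $V$, and the remaining forms are then small on $u\otimes u'$.

We choose the vector fields at random, one after another. Each is normalized so that all the functions constructed so far vary slowly along it. The spirit is that of Yomdin–Gromov parametrization [Yom87, Gro87], but we need only one point, which lets us keep the loss in volume to $C^n$. Within a bounded number of rounds, some $\ell$ consecutive fields have nearly the same covariance. That covariance defines the ellipsoid.

## 2 Prior Results and Two Reductions

We use the following inequality, conjectured by Łuczak, Mieczkowska and Šileikis [LMS17]. The case $\ell=2$ is due to Hoeffding and Shrikhande [HS55].

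**Theorem 2.1** (Chi, Sun and Wang [CSW26]). *If $W_1,\dots,W_\ell$ are i.i.d. nonnegative random variables with mean $\mu\le1/\ell$, then*
$$\Pr[W_1+\dots+W_\ell\ge1]\le\max\{1-(1-\mu)^\ell,\ (\ell\mu)^\ell\}.$$

Since $\gamma_\ell\le1/\ell$, it follows for all i.i.d. nonnegative variables that
$$\Pr[W_1+\dots+W_\ell\ge1]\ge\delta\quad\Longrightarrow\quad\mathbf E\,W_1\ge\gamma_\ell(\delta).\tag{1}$$

**Lemma 2.2** ([BCMV14, Lemma 3.5]). *Let $M$ have $R$ columns, and let $d$ be the least distance from a column to the span of the others. Then $d/\sqrt R\le\sigma_R(M)\le d$.*

Our first reduction removes the base point. For $V\subseteq\mathrm{Sym}^\ell$ and $x\in\mathbb R^n$, let
$$V_x=\{T\in V: T(x,\cdot,\dots,\cdot)=0\},\qquad\text{so that}\quad\dim V_x\ge\dim V-n^{\ell-1}.$$

**Fact 2.3.** *The vector $\Pi_{V_x}(y_1\otimes\dots\otimes y_\ell)$ does not depend on the order of the factors, and it is zero if some factor equals $x$. In particular, $\|\Pi_V(x+z)^{\otimes\ell}\|\ge\|\Pi_{V_x}z^{\otimes\ell}\|$.*

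This holds because the elements of $V_x$ are symmetric and $V_x\subseteq V$. The second reduction bounds the length of the perturbation.

**Fact 2.4.** *Let $X\subseteq\mathbb R^m$ be closed, with $tX\subseteq X$ for $0\le t\le1$. For $g\sim N(0,I_m)$,*
$$\Pr[g\in X]\le2\Pr[g\in X,\ \|g\|^2\le2m].$$

**Proof:** Given the direction of $g$, both events have the form $\{\|g\|\le r\}$ with $r\in[0,\infty]$. So the probability of their intersection is the smaller of their probabilities. The second has probability at least $1/2$, by Markov's inequality. ∎

## 3 Constructing Bad Subspaces

We use the bound $\Pr[|g|\le t]\ge t/3$, valid for a standard Gaussian scalar $g$ and $0\le t\le1$.

**Proof of Theorem 1.3(a):** Rotate so that $x$ is a multiple of $e_n$. For $w\in[0,1]^n$, let $V(w)$ be the space of symmetric tensors supported on
$$\{(i_1,\dots,i_\ell)\in[n-1]^\ell:\ w_{i_1}+\dots+w_{i_\ell}\ge1\}.$$
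Projecting a symmetric tensor onto $V(w)$ sets its other entries to zero. If $|g_i|\le\varepsilon^{w_i}$ for every $i$, then each surviving entry of $\tilde x^{\otimes\ell}$ has absolute value at most $\varepsilon\rho^\ell n^{-\ell/2}$. Hence
$$\Pr\big[\|\Pi_{V(w)}\tilde x^{\otimes\ell}\|\le\varepsilon\rho^\ell,\ \|g\|^2\le n\big]\ge3^{-n}\varepsilon^{\sum_iw_i}.\tag{2}$$
For $a\in(0,1)$, consider two weightings supported on the first $\lfloor an\rfloor$ coordinates.

1. Give these coordinates weight $1$. A tuple survives if at least one of its indices is among them. So $\dim V(w)/N\to1-(1-a)^\ell$, and $\sum w_i\le an$.
2. Give these coordinates weight $1/\ell$. A tuple survives if all of its indices are among them. So $\dim V(w)/N\to a^\ell$, and $\sum w_i\le an/\ell$.

Take $a$ slightly above $1-(1-\delta)^{1/\ell}$ in the first case, and slightly above $\delta^{1/\ell}$ in the second. For large $n$ both spaces have dimension at least $\delta N$, and one of them has $\sum w_i\le(\gamma+\eta)n$. ∎

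**Proof of Theorem 1.4(a):** We may assume $\delta+\eta<1$. Rotate each mode so that $x_j$ is a multiple of $e_n$. Let $r=\lfloor(\delta+\eta)n\rfloor$, and let $V$ consist of the tensors supported on $[r]\times[n-1]^{\ell-1}$. Its dimension is at least $\delta n^\ell$ for large $n$.

Require the first $r$ coordinates of the first Gaussian vector to be at most $\varepsilon$ in absolute value, and all other Gaussian coordinates to be at most $1$. This has probability at least $3^{-\ell n}\varepsilon^r$, and it makes the projection at most $\varepsilon\rho^\ell$. ∎

## 4 No Subspace Is Worse

For a linear map $B$ defined on $(\mathbb R^n)^{\otimes\ell}$, put
$$\Lambda(B)=\frac1{2n^\ell}\log\det(I+B^TB).$$
If $\Lambda(B)$ is small, then few singular values of $B$ are large. The next proposition is our main technical step. It says that if the forms in $V$ are often small, then most of them are almost as small on an ellipsoid of comparable volume.

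**Proposition 4.1.** *For every $\ell\ge2$ and $\theta\in(0,1)$ there is a constant $C_1$ with the following property. Suppose that $V\subseteq\mathrm{Sym}^\ell$, $\varepsilon>0$ and*
$$\Pr_{g\sim N(0,I_n)}\big[\|\Pi_Vg^{\otimes\ell}\|\le\varepsilon n^{\ell/2}\big]=e^{-Hn}.$$
*Then there are a point $x_0\in\mathbb R^n$ and a symmetric matrix $0\prec S\preceq I$ such that*
$$\det S\ge e^{-(H+C_1)n}\qquad\text{and}\qquad\Lambda\big(\varepsilon^{-1}\Pi_{V_{x_0}}S^{\otimes\ell}\big)\le\theta H+C_1 .$$

We first deduce the main theorem from it.

**Proof of Theorem 1.3(b):** Put $V'=V_x$ and $L=\log(1/\varepsilon)$. Define $H$ by $\Pr[\|\Pi_{V'}g^{\otimes\ell}\|\le\varepsilon n^{\ell/2}]=e^{-Hn}$. By Fact 2.3, it suffices to show that $H\ge(\gamma-\eta)L-O(1)$.

By continuity, choose $0<\beta<\delta/2$ with $(1-\beta)\gamma_\ell(\delta-2\beta)\ge\gamma-\eta$. Apply Proposition 4.1 to $V'$ with $\theta=\beta^2/(2\,\ell!)$, and write $B=\varepsilon^{-1}\Pi_{V'_{x_0}}S^{\otimes\ell}$. The desired bound is immediate if $H>L$ or $L\le C_1/\theta$. Otherwise
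$$\Lambda(B)\le\theta L+C_1<\beta^2L/\ell!.\tag{3}$$

Work in an orthonormal eigenbasis of $S$, and write its eigenvalues as $\varepsilon^{w_1},\dots,\varepsilon^{w_n}$. Then $w_i\ge0$ and
$$\frac1n\sum_iw_i\le\frac{H+C_1}{L}.\tag{4}$$
Call a tuple in $[n]^\ell$ *heavy* if $w_{i_1}+\dots+w_{i_\ell}\ge1-\beta$. Let $\phi$ be the fraction of tuples that are heavy. We claim that $\phi\ge\delta-2\beta$.

Suppose not. Let $Y$ be the space of tensors in $V'_{x_0}$ whose heavy entries vanish. Up to reordering, there are at most $\phi N+O_\ell(n^{\ell-1})$ heavy tuples. Also $\dim V'_{x_0}\ge\delta N-2n^{\ell-1}$. So for large $n$,
$$\dim Y\ge\beta N\ge\beta n^\ell/\ell!.$$
Every $T\in Y$ satisfies $\|B^TT\|=\varepsilon^{-1}\|S^{\otimes\ell}T\|\ge\varepsilon^{-\beta}\|T\|$. Thus at least $\beta n^\ell/\ell!$ singular values of $B$ are at least $e^{\beta L}$. This contradicts (3) and proves the claim.

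Now let $W=w_i/(1-\beta)$ for a uniformly random $i\in[n]$. The sum of $\ell$ independent copies of $W$ is at least $1$ with probability $\phi$. By (4) and (1),
$$\frac{H+C_1}{L}\ge(1-\beta)\,\mathbf E\,W\ge(1-\beta)\gamma_\ell(\delta-2\beta)\ge\gamma-\eta.\qquad∎$$

The theorem also gives the optimal exponent in the vector-valued Carbery–Wright inequality of [BCPV19].

**Corollary 4.2.** *Let $P:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree $\ell$ with leading part $z\mapsto Mz^{\otimes\ell}$. Suppose that $M:\mathrm{Sym}^\ell\to\mathbb R^m$ has at least $\delta N$ singular values that are at least $1$. Then the bound of Theorem 1.3(b) holds for $\Pr[\|P(\tilde x)\|\le\varepsilon\rho^\ell]$.*

**Proof:** As $z$ varies, $P(x+z)-Mz^{\otimes\ell}$ stays in a subspace $Y$ of dimension $O_\ell(n^{\ell-1})$. Let $V$ be spanned by the right singular vectors of $\Pi_{Y^\perp}M$ with singular value at least $1$. Then $\dim V\ge\delta N-\dim Y$ and $\|P(x+z)\|\ge\|\Pi_Vz^{\otimes\ell}\|$. Apply Theorem 1.3(b) with $\eta/2$ and a slightly smaller $\delta$. ∎

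The rest of this section proves Proposition 4.1. We begin with an estimate for independent factors.

### 4.1 Products of Independent Vectors

The following argument uses triangular elimination, as do the echelon trees of [ADM+18]. It keeps track only of the product of the pivots.

**Lemma 4.3.** *Let $y=g_1\otimes\dots\otimes g_\ell$, where the $g_j\sim N(0,I_n)$ are independent. For every linear map $B$, every $t>0$ and every $p\in(0,1)$,*
$$\Pr\big[\|y\|^2+\|By\|^2\le t^2n^\ell\big]\le\Big(\frac2{1-p}\Big)^{\ell n}\big(te^{-\Lambda(B)}\big)^{pn}.$$

**Proof:** Order $[n]^\ell$ lexicographically. Write $I+B^TB=U^TU$, with $U$ upper triangular and with positive diagonal. For $\alpha\in[n]^\ell$ and $0\le j\le\ell$, define
$$f_\alpha^{(j)}=\sum_{\tau:\ \tau_1=\alpha_1,\dots,\tau_j=\alpha_j}U_{\alpha\tau}\,g_{j+1}(\tau_{j+1})\cdots g_\ell(\tau_\ell),\qquad Z_j=\prod_\alpha|f_\alpha^{(j)}|^{-p/n^{\ell-1}} .$$
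Each $f_\alpha^{(j)}$ is a nonzero polynomial, so it is almost surely nonzero. We have $f_\alpha^{(0)}=(Uy)_\alpha$ and $f_\alpha^{(\ell)}=U_{\alpha\alpha}$. In particular, $Z_\ell=e^{-pn\Lambda(B)}$. By triangularity,
$$f_\alpha^{(j-1)}=g_j(\alpha_j)\,f_\alpha^{(j)}+h,$$
where $h$ depends only on $g_{j+1},\dots,g_\ell$ and on the coordinates $g_j(i)$ with $i>\alpha_j$.

For a standard Gaussian scalar $g$, any $a\ne0$ and any $b$,
$$\mathbf E|ag+b|^{-p}\le|a|^{-p}\Big(1+\frac1{\sqrt{2\pi}}\int_{-1}^1|s|^{-p}ds\Big)\le\frac2{1-p}|a|^{-p}.\tag{5}$$
Fix $g_{j+1},\dots,g_\ell$, and integrate $Z_{j-1}$ over $g_j(1),\dots,g_j(n)$ in that order. At step $i$, apply Hölder's inequality and (5) to the $n^{\ell-1}$ factors with $\alpha_j=i$. This replaces each of these $f_\alpha^{(j-1)}$ by $f_\alpha^{(j)}$, at a total cost of $2/(1-p)$. No other factor involves $g_j(i)$, since those with $\alpha_j<i$ have already been replaced. Therefore $\mathbf EZ_{j-1}\le(2/(1-p))^n\,\mathbf EZ_j$.

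On the event in the lemma, $\|Uy\|^2\le t^2n^\ell$. The AM–GM inequality then gives $Z_0\ge t^{-pn}$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.4(b):** Let $V'$ consist of the tensors in $V$ whose contraction with $x_j$ in mode $j$ vanishes for every $j$. Then $\dim V'\ge(\delta-\ell/n)n^\ell$. The event defining $p_V$ implies $\|\Pi_{V'}y\|\le\varepsilon n^{\ell/2}$, with $y$ as in the lemma.

By Fact 2.4, at the cost of a factor $2$ we may also require $\sum_j\|g_j\|^2\le2\ell n$. This gives $\|y\|^2\le(2n)^\ell$. Apply Lemma 4.3 with $B=\Pi_{V'}/\varepsilon$, $t^2=2^\ell+1$ and $p=1-\eta/2$, using $\Lambda(B)\ge(\delta-\ell/n)\log(1/\varepsilon)$. ∎

**Remark 4.4.** A bound that sees only the determinant cannot prove Theorem 1.3(b). On $\mathrm{Sym}^\ell$, it would treat $\Pi_V/\varepsilon$ like $\varepsilon^{-\delta}I$. The sublevel set of the latter is a ball of radius $\varepsilon^{\delta/\ell}\sqrt n$, and $\delta/\ell<\gamma_\ell(\delta)$ for every $\delta\in(0,1)$.

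### 4.2 Maps of Bounded Complexity

Our construction inverts $n\times n$ matrices, so it produces rational maps whose degree grows with $n$. Applying Bézout's theorem to them directly would lose $n^{O(n)}$. We avoid this by describing them with $O(n)$ auxiliary variables.

**Definition 4.5.** A smooth map $G:\mathbb R^n\to\mathbb R^r$ has *complexity $(m,d)$* if there are a smooth map $z:\mathbb R^n\to\mathbb R^m$ and polynomial maps $P:\mathbb R^{n+m}\to\mathbb R^r$ and $Q:\mathbb R^{n+m}\to\mathbb R^m$ of degree at most $d$ with the following property. At every point $(x,z(x))$ we have $P=G(x)$ and $Q=0$, and the partial Jacobian $Q_z$ is invertible.

A polynomial map of degree $d$ has complexity $(0,d)$. We need two lemmas, which are proved in Appendix A. The first is a form of the classical Crofton–Bézout volume bound.

**Lemma 4.6.** *There is an absolute constant $C_0$ such that, if $G$ has complexity $(m,d)$ and $b>0$, then*
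$$\int_{\{\|G\|\le b\sqrt n\}}\sqrt{\det(DG^TDG)}\,dx\le(C_0b)^nd^{\,n+m}.$$

**Lemma 4.7.** *Suppose that $G$ has complexity $(m,d)$ and $DG$ is injective everywhere. Fix $\xi\in\mathbb R^r$ and let $u=(DG^TDG)^{-1}DG^T\xi$. Then $(G,\,DG\,u)$ has complexity $(n+3m,\,2d)$.*

### 4.3 Constructing the Ellipsoid (Proof of Proposition 4.1)

All constants in this proof depend only on $\ell$ and $\theta$. Set $k=\lceil2\ell/\theta\rceil$ and $K=k\ell$. Let
$$\Omega=\{x:\ \|x\|^2\le2n,\ \|\Pi_Vx^{\otimes\ell}\|\le\varepsilon n^{\ell/2}\}.$$
By Fact 2.4, $\mathrm{vol}(\Omega)\ge\frac12(2\pi)^{n/2}e^{-Hn}\ge e^{-Hn}$.

**The iterative construction.** Start from
$$G_0(x)=\big(x,\ \varepsilon^{-1}n^{(1-\ell)/2}\,\Pi_Vx^{\otimes\ell}\big),$$
and write $\Gamma_s=DG_s^TDG_s$ throughout. For $s=0,\dots,K-1$:

1. Draw a fresh standard Gaussian vector $\xi_s$ in the target space of $G_s$.
2. Define the vector field $u_s=\Gamma_s^{-1}DG_s^T\xi_s$. Write $\partial_sF=DF\,u_s$ for the derivative of a map $F$ along it.
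3. Set $G_{s+1}=(G_s,\ \partial_sG_s)$.

At every point, $I\preceq\Gamma_0\preceq\dots\preceq\Gamma_K$. So all these maps are smooth on $\mathbb R^n$. By Lemma 4.7, for every outcome $G_K$ has complexity $(m,2^K\ell)$ with $m\le3^Kn$.

Fix a point $x$ and condition on $\xi_0,\dots,\xi_{s-1}$. Then $u_s(x)\sim N(0,\Gamma_s(x)^{-1})$. Hence $\|\partial_sG_s\|^2=u_s^T\Gamma_su_s$ is chi-squared with $n$ degrees of freedom. Let $\mathcal A_x$ be the event that this quantity is at most $2n$ for every $s<K$. Then $\Pr[\mathcal A_x]\ge2^{-K}$.

**Step 1: Choosing the point.** If $x\in\Omega$ and $\mathcal A_x$ holds, then $\|G_K(x)\|^2\le(3+2K)n$. So for every outcome, Lemma 4.6 gives
$$\int_\Omega\mathbf 1_{\mathcal A_x}\sqrt{\det\Gamma_K(x)}\,dx\le C_2^n .$$
By Fubini's theorem, there is a deterministic point $x_0\in\Omega$ with
$$\mathbf E\big[\mathbf 1_{\mathcal A_{x_0}}\sqrt{\det\Gamma_K(x_0)}\big]\le C_2^ne^{Hn}.$$
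From now on, everything is evaluated at $x_0$. Let $H'=H+\log(2^{K+1}C_2)$. By Markov's inequality, with probability at least $2^{-K-1}$,
$$\mathcal A_{x_0}\text{ holds}\qquad\text{and}\qquad\sqrt{\det\Gamma_K}\le e^{H'n}.\tag{6}$$

**Step 2: Choosing the ellipsoid.** Recall that $\det\Gamma_0\ge1$. So whenever (6) holds, one of the $k$ indices $s\in\{0,\ell,\dots,(k-1)\ell\}$ satisfies
$$\sqrt{\det\Gamma_{s+\ell}/\det\Gamma_s}\le e^{H'n/k}.\tag{7}$$
By averaging, we can fix an index $s$ and values of $\xi_0,\dots,\xi_{s-1}$ so that the event $\mathcal B$ that both (6) and (7) hold has conditional probability at least $c=2^{-K-1}/k$. All probabilities below are conditional on these values.

The matrix $\Gamma_s$ is now fixed. Put $S=\Gamma_s^{-1/2}$. Then $0\prec S\preceq I$. Since $\mathcal B$ is nonempty and $\Gamma_s\preceq\Gamma_K$, we also have $\det S\ge e^{-H'n}$. It remains to bound $\Lambda(B)$ for $B=\varepsilon^{-1}\Pi_{V_{x_0}}S^{\otimes\ell}$.

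**Step 3: Removing the curvature.** For $j=1,\dots,\ell$, let $v_j=S^{-1}u_{s+j-1}$. Let $y=v_1\otimes\dots\otimes v_\ell$.

**Claim 4.8.** *On $\mathcal B$ we have $\|y\|^2+\|By\|^2\le(2^\ell+2)n^\ell$.*

**Proof:** Writing $u=u_{s+j-1}$, we have $\|v_j\|^2=u^T\Gamma_su\le u^T\Gamma_{s+j-1}u\le2n$. So $\|y\|^2\le2^\ell n^\ell$.

The coordinates of $G_s$ include those of $G_0$. By induction, the coordinates of $\partial_{s+\ell-1}G_{s+\ell-1}$ include those of $\partial_{s+\ell-1}\cdots\partial_sG_0$. Since $\mathcal A_{x_0}$ holds, it follows that
$$\big\|\Pi_V\,\partial_{s+\ell-1}\cdots\partial_s(x^{\otimes\ell})\big\|\le\sqrt2\,\varepsilon n^{\ell/2}.$$
The same bound holds with the smaller space $V_{x_0}$ in place of $V$.

By the Leibniz rule, this derivative is a sum over the ways of assigning the $\ell$ derivations to the $\ell$ factors. If some factor receives no derivation, it equals $x_0$, and Fact 2.3 shows that the term projects to zero in $V_{x_0}$. In each of the other $\ell!$ terms, every factor receives exactly one derivation. These terms are the reorderings of $u_s\otimes\dots\otimes u_{s+\ell-1}=S^{\otimes\ell}y$, and they all have the same projection. Therefore $\ell!\,\|By\|\le\sqrt2\,n^{\ell/2}$. ∎

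**Step 4: Comparing with independent vectors.** Given the vectors $\xi_i$ with $i<s+j-1$, the vector $v_j$ is a centered Gaussian with inverse covariance $S\Gamma_{s+j-1}S\succeq I$. Its density is therefore at most
$$\kappa_j=\sqrt{\det\Gamma_{s+j-1}/\det\Gamma_s}$$
times the standard Gaussian density. Those same $\xi_i$ determine $\kappa_1,\dots,\kappa_j$ and $v_1,\dots,v_{j-1}$. Integrating out $\xi_{s+\ell-1},\dots,\xi_s$ in turn gives, for every Borel set $X$,
$$\Pr\big[(v_1,\dots,v_\ell)\in X,\ \max_j\kappa_j\le e^{H'n/k}\big]\le e^{\ell H'n/k}\,\Pr[(g_1,\dots,g_\ell)\in X],$$
where the $g_j$ are independent standard Gaussian vectors.

On $\mathcal B$, inequality (7) gives $\max_j\kappa_j\le e^{H'n/k}$. Let $X$ be the set described by the inequality in Claim 4.8. Lemma 4.3, with $p=1/2$ and $t^2=2^\ell+2$, now yields
$$c\le\Pr[\mathcal B]\le e^{\ell H'n/k}\,4^{\ell n}\big(te^{-\Lambda(B)}\big)^{n/2}.$$
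Taking logarithms, $\Lambda(B)\le2\ell H'/k+O(1)\le\theta H+O(1)$. This completes the proof of Proposition 4.1. ∎

## 5 Khatri–Rao Products Have the Same Exponents

To turn a bad subspace into a bad matrix, we need few rank-one tensors whose span nearly contains every failing tensor. The classical device of a basis of maximum volume provides them.

**Proof of Theorem 1.5:** For (b), condition on all columns but one. Their orthogonal complement in $\mathrm{Sym}^\ell$ has dimension at least $N-R+1\ge\delta N$. Apply Theorem 1.3(b), a union bound over the $R$ columns, and Lemma 2.2. The factor $R$ is absorbed into $C^n$.

For (a), let $V$ be the subspace constructed in Section 3 for $x=0$. Let
$$\Omega=\{y:\|y\|\le1,\ \|\Pi_Vy^{\otimes\ell}\|\le\varepsilon\},\qquad\psi(y)=y^{\otimes\ell}-\Pi_Vy^{\otimes\ell}.$$
The compact set $\psi(\Omega)$ spans a space of some dimension $r\le N-\dim V\le R-1$. Choose $a_1,\dots,a_r\in\Omega$ to maximize the volume of the parallelepiped spanned by the $\psi(a_j)$. By Cramer's rule, each $y\in\Omega$ satisfies $\psi(y)=\sum_jc_j\psi(a_j)$ with all $|c_j|\le1$. Hence
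$$\Big\|y^{\otimes\ell}-\sum_jc_ja_j^{\otimes\ell}\Big\|\le(r+1)\varepsilon\le R\varepsilon .$$

Let the first $r$ columns of $A$ be $a_1,\dots,a_r$, and let the last be $a_R=0$. Any other columns are arbitrary unit vectors. With probability at least $1-Re^{-n/2}\ge1/2$, we have $\|\tilde a_j-a_j\|\le2\rho$ for all $j\le r$. In that case
$$\|\tilde a_j^{\otimes\ell}-a_j^{\otimes\ell}\|\le(1+2\rho)^\ell-1\le3^\ell\varepsilon .$$
Independently, (2) shows that $y=\tilde a_R/\rho$ lies in $\Omega$ with probability at least $3^{-n}\varepsilon^{(\gamma+\eta)n}$. When both events occur,
$$\Big\|\tilde a_R^{\otimes\ell}-\rho^\ell\sum_jc_j\tilde a_j^{\otimes\ell}\Big\|\le(1+3^\ell)R\,\varepsilon\rho^\ell .$$
Lemma 2.2 gives (a).

For independent factors, use Theorem 1.4 in place of Theorem 1.3. Let $\Omega$ be the set of tuples $(y_1,\dots,y_\ell)$ with all $\|y_j\|\le1$ and $\|\Pi_V(y_1\otimes\dots\otimes y_\ell)\|\le\varepsilon$. The event used to prove Theorem 1.4(a) places the rescaled perturbations in this set, and the rest of the argument is unchanged. ∎

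## Appendix A Maps of Bounded Complexity

**Proof of Lemma 4.6:** Fix an $n\times r$ matrix $\Phi$ and a point $y\in\mathbb R^n$. Suppose that $\Phi G(x)=y$ and that $\Phi\,DG(x)$ is invertible. Then $(x,z(x))$ solves the square polynomial system $\Phi P=y$, $Q=0$. It is a nonsingular solution, because the Schur complement of $Q_z$ in the Jacobian is
$$\Phi(P_x-P_zQ_z^{-1}Q_x)=\Phi\,DG .$$
By Bézout's theorem, there are at most $d^{\,n+m}$ such points $x$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, so the area formula gives
$$\int_{\{\|\Phi G\|\le2bn\}}|\det(\Phi\,DG)|\,dx\le d^{\,n+m}\big(2b\sqrt{2\pi en}\big)^n.\tag{8}$$

Now let $\Phi$ have independent standard Gaussian entries. Fix a point $x$ where $\|G\|\le b\sqrt n$ and $DG$ is injective. Since $\mathbf E\|\Phi G\|^2\le b^2n^2$, we have $\|\Phi G\|\le2bn$ with probability at least $3/4$.

By rotation invariance, $|\det(\Phi\,DG)|$ is distributed as $\chi_1\cdots\chi_n\sqrt{\det(DG^TDG)}$. Here the $\chi_j$ are independent, and $\chi_j$ is a chi variable with $j$ degrees of freedom. We have $\mathbf E\chi_j^{-1/2}=O(j^{-1/4})$. So Markov's inequality gives $\chi_1\cdots\chi_n\ge(c_0\sqrt n)^n$ with probability at least $3/4$, for an absolute constant $c_0>0$.

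The expectation of the left side of (8) is therefore at least $\frac12(c_0\sqrt n)^n$ times the integral in the lemma. The bound follows. ∎

**Proof of Lemma 4.7:** Along the graph of $z$, we have $\ker DQ=\{(v,Dz\,v):v\in\mathbb R^n\}$ and $DP\,(v,Dz\,v)=DG\,v$. Hence $a=(u,Dz\,u)$ minimizes $\|DP\,a-\xi\|$ over $\ker DQ$. With a Lagrange multiplier $\lambda\in\mathbb R^m$, it satisfies
$$DP^T(DP\,a-\xi)+DQ^T\lambda=0,\qquad DQ\,a=0.\tag{9}$$

These are $n+2m$ linear equations in the $n+2m$ unknowns $(a,\lambda)$. To see that they are nonsingular, take a solution of the homogeneous system. Multiplying the first equation by $a^T$ gives $DP\,a=0$. Since $a\in\ker DQ$ and $DG$ is injective, $a=0$. Then $\lambda=0$, because $DQ$ is onto.

Thus $(a,\lambda)$ is a smooth function of $x$. Take $(z,a,\lambda)\in\mathbb R^{n+3m}$ as the new auxiliary variables, and take $Q=0$ together with (9) as the new equations. These have degree at most $2d$. Their Jacobian in $(z,a,\lambda)$ is block triangular with invertible diagonal blocks. Finally, $(G,DG\,u)=(P,DP\,a)$, which has degree at most $d$. ∎
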